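\documentclass[letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand\RE{\mathbb{R}}
\newcommand\ZE{\mathbb{Z}}
\newcommand\ACal{\mathcal{A}}
\newcommand\DCal{\mathcal{D}}
\newcommand\TCal{\mathcal{T}}
\newcommand\dt{\,\mathrm{d}t}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{One static state feedback is nearly optimal for every plant \\
of a generic multi-model system with three or more states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear-quadratic control of a continuous-time plant that is only known to belong to a finite family. For almost every family of linear time-invariant plants with $n\ge3$ states and $1\le m\le n$ inputs, whatever the number of plants, we construct one Lipschitz feedback $u=\kappa(x)$ that exponentially stabilizes all of them. It has no memory and does not depend on time. For positive definite weights it gives each plant, from every initial state, an infinite-horizon cost within a prescribed factor $1+\varepsilon$ of that plant's own optimum. The same holds for piecewise constant controls obtained by sufficiently fast sampling. Near-optimality fails on an open set of planar single-input families. For almost every finite family of nonlinear control-affine plants with $n\ge3$, under a rank condition on the input fields, we also show that one continuous static feedback globally stabilizes the family whenever each plant has such a feedback of its own.
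\end{abstract}

\section{Introduction}

A plant whose parameters take one of finitely many values is described by a multi-model system. In the min-max approach to such systems one looks for the control whose largest cost over the models is least~\cite{BP}. Miranda, Casta\~nos and Poznyak~\cite{MCP} solved the finite-horizon linear-quadratic (LQ) version of this problem for piecewise constant inputs. Their control is computed from the trajectories of all the models, so it is open-loop, and they leave the construction of a state feedback as an open problem.

On an infinite horizon, such a feedback must first of all stabilize every plant. Linear time-invariant compensators do this for generic families when the number of plants is at most the larger of the numbers of inputs and outputs~\cite{VV,GB}. Arbitrarily many plants can be handled if the controller has a clock~\cite{KPT,KY,HD} or is allowed to adapt~\cite{Rantzer,SHW}. Recent work shows that memory enlarges the class of families that linear feedback can stabilize~\cite{ZOS}, and that some compact families of discrete-time plants need a controller which is both nonlinear and dynamic~\cite{SHW}. Shared feedback laws for ensembles of plants are designed in~\cite{GKR,BIGKV}.

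Much less is known about a plain state feedback $u=\kappa(x)$. Petersen~\cite{Petersen} gave a sufficient condition for single-input plants. The closest work is that of Ho-Mock-Qai and Dayawansa~\cite{H,HD}. They showed that a continuous static feedback can make any countable family of stabilizable systems stable in the sense of Lyapunov, though in general not asymptotically. They obtained asymptotic stability for certain pairs of planar systems, and for finite linear families by letting the feedback depend on time.

The purpose of this paper is to show that, from dimension three on, a generic finite family needs neither memory nor a clock, for stability or for performance.

\paragraph*{Main Contribution.}
All the results require $n\ge3$ and a rank condition on the input matrices (Assumption~\ref{as:rank}), and they hold for almost every choice of the drifts.

Theorem~\ref{th:merge} states that feedback laws $u^\alpha$ designed separately for the plants, with no closed-loop equilibria other than the origin, can be merged into one law $\kappa$. Along \emph{every} trajectory of plant $\alpha$, the control produced by $\kappa$ is close in the mean to $u^\alpha$. Theorem~\ref{th:LQ} applies this to linear plants and their Riccati gains. It shows that the min-max value over static feedback laws equals the value for a controller that is told which plant is the true one. Theorem~\ref{th:nonlinear} shows that, for nonlinear plants, simultaneous global asymptotic stabilizability by continuous static feedback is equivalent to stabilizability of each plant. These are existence results: we do not estimate the Lipschitz constant of $\kappa$ or the sampling rate it needs.

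The idea is to apply the control meant for plant $\alpha$ only inside a sparse system of thin tubes, laid along the desired trajectories of that plant. Plant $\alpha$ soon runs into a tube and is then carried along it, as in a sliding mode~\cite{Utkin}. The other plants cross the tubes transversally and are hardly affected. The cross-sections of the tubes must be sparse and yet block every long segment. Such configurations are known in discrete geometry as dense forests~\cite{Bishop,SW}, and we borrow the notion from there.

Section~\ref{sec:examples} gives an explicit family to which the results apply and which no linear static feedback stabilizes. It also shows that Theorem~\ref{th:LQ} does not extend to $n=2$.

\section{Problem Formulation}

Let $\ACal$ be a finite set and consider the plants
\begin{equation}\label{eq:sys}
 \dot x=f^\alpha(x,u)=a^\alpha(x)+B^\alpha(x)u\;,\qquad x\in\RE^n,\quad u\in\RE^m,\quad \alpha\in\ACal\;,
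\end{equation}
with $a^\alpha$ and $B^\alpha$ smooth ($C^\infty$) and $a^\alpha(0)=0$. The true index does not change with time and is not available to the controller. When $m=1$ we write $b^\alpha$ for $B^\alpha$.

\begin{assumption}\label{as:rank}
We have $n\ge3$, and $\rank B^\alpha(x)=m\ge1$ for all $\alpha$ and $x\neq0$. If $m=1$ and $n\le4$, then $b^\alpha(x)$ and $b^\beta(x)$ are linearly independent for $\alpha\ne\beta$ and $x\neq0$.
\end{assumption}

The $B^\alpha$ are fixed and otherwise arbitrary. The words \emph{almost every family} refer to Lebesgue measure on the parameters $p=(p^\alpha)_{\alpha\in\ACal}$ in one of two cases.
\begin{itemize}
\item \emph{Linear case.} The $B^\alpha$ are constant and $a^\alpha(x)=p^\alpha(x)=A^\alpha x$.
\item \emph{Nonlinear case.} We have $a^\alpha=a_0^\alpha+p^\alpha$. The $a_0^\alpha$ are arbitrary fixed smooth fields vanishing at $0$, and the $p^\alpha$ are polynomial fields with terms of degrees one and two.
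\end{itemize}
For $n\ge3$ and $m\le n$, almost all constant matrices $B^\alpha$ satisfy Assumption~\ref{as:rank}.

\subsection{Admissible Controls}

We use static feedback, $u(t)=\kappa(x(t))$, with $\kappa$ continuous and $\kappa(0)=0$. As in~\cite{MCP}, we also consider piecewise constant controls. Given switching times $0=t_0<t_1<\cdots$ tending to infinity, the sampled form of $\kappa$ is
\begin{equation}\label{eq:sampled}
 u(t)=\kappa(x(t_k))\;,\qquad t\in[t_k,t_{k+1})\;.
\end{equation}
The times need not be evenly spaced. Their \emph{mesh} is $\sup_k(t_{k+1}-t_k)$.

\subsection{Problem Statement}

In the linear case, fix symmetric weights $Q>0$ and $R>0$, and let
\[
 J^\alpha(\kappa,x_0)=\frac12\int_0^\infty\big(x^\top Qx+u^\top Ru\big)\dt
\]
be the cost of plant $\alpha$ under $\kappa$, started at $x_0$. Almost every $(A^\alpha,B^\alpha)$ is controllable. The least cost for plant $\alpha$ alone is then $J_*^\alpha(x_0)=\frac12x_0^\top P^\alpha x_0$, where $P^\alpha>0$ solves the algebraic Riccati equation. The optimal gain is $K^\alpha=-R^{-1}B^{\alpha\top}P^\alpha$, and along any trajectory of that plant
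\begin{equation}\label{eq:square}
 \frac{\mathrm d}{\mathrm dt}J_*^\alpha(x)+\frac12\big(x^\top Qx+u^\top Ru\big)
 =\frac12(u-K^\alpha x)^\top R\,(u-K^\alpha x)\;.
\end{equation}
The min-max state-feedback problem is to minimize $\max_\alpha J^\alpha(\kappa,x_0)$ over $\kappa$. No controller of any kind can do better than $\max_\alpha J^\alpha_*(x_0)$. We ask for more than approaching this bound: given $\varepsilon>0$, we want
\begin{equation}\label{eq:goal}
 J^\alpha(\kappa,x_0)\le(1+\varepsilon)J_*^\alpha(x_0)\qquad\text{for all }\alpha\in\ACal,\ x_0\in\RE^n\;.
\end{equation}

\begin{remark}
Some families have to be excluded. Under any static feedback, the closed loops of $(A,B)$ and $(-A,-B)$ are time reversals of each other, so they cannot both be asymptotically stable.
\end{remark}

\section{Solution to the Min-Max Problem}

\subsection{Tracking errors and transient sets}

We treat both cases together on a manifold $X$. In the nonlinear case $X=\RE^n\setminus\{0\}$. In the linear case $X$ is the compact manifold obtained from $\RE^n\setminus\{0\}$ by identifying $x$ with $2x$. There we measure the input in units of $|x|$, that is, we replace $B^\alpha$ by $|x|B^\alpha$, so that the plants descend to $X$. Local computations use the coordinates of $\RE^n$.

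A \emph{law} is a smooth map $X\to\RE^m$. Fix a locally finite family of compact sets $\Omega_j\subset X$. An \emph{arc in $\Omega_j$} is an absolutely continuous curve $[0,T]\to\Omega_j$ with $T\le1$. For two laws $\kappa$ and $u$, define the tracking error
\[
 e_j^\alpha(\kappa,u)=\sup\int_0^T|\kappa(x(t))-u(x(t))|\dt\;,
\]
where the supremum is over the arcs in $\Omega_j$ that solve $\dot x=f^\alpha(x,\kappa(x))$. Note that it is the first argument that drives the plant.

\begin{lemma}\label{lem:open}
If $e_j^\alpha(\kappa,u)<\eta$, there is $\theta>0$ such that $e_j^\alpha(\kappa',u)<\eta$ for every law $\kappa'$ with $e_j^\alpha(\kappa',\kappa)<\theta$.
\end{lemma}

\begin{proof}
Otherwise there are laws $\kappa_k$, and arcs in $\Omega_j$ of plant $\alpha$ under $\kappa_k$, along which $\int|\kappa_k-\kappa|\to0$ and $\liminf\int|\kappa_k-u|\ge\eta$. These arcs solve $\dot x=f^\alpha(x,\kappa(x))$ up to an error tending to zero in $L^1$. Pass to a subsequence whose initial points and durations converge. By Gronwall's inequality it converges uniformly to an exact solution in $\Omega_j$. Along the limit $\int|\kappa-u|\ge\eta$, a contradiction.
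\end{proof}

Let $U(x)\subset\RE^m$ be compact, convex and continuous in $x$. A Borel set $Z\subset X$ is \emph{transient} for plant $\alpha$ with controls in $U$ if every solution of
\begin{equation}\label{eq:incl}
 \dot x\in f^\alpha(x,U(x))
\end{equation}
is in $Z$ only for a set of times of measure zero. To verify transience we use a standard fact: the derivative of an absolutely continuous function vanishes almost everywhere on each of its level sets.

\begin{lemma}\label{lem:thin}
Let $Z$ be closed and transient, and let $\theta_j>0$. Then $Z$ has an open neighborhood $N$ such that, for every $j$, each arc in $\Omega_j$ solving~\eqref{eq:incl} spends time less than $\theta_j$ in $N$.
\end{lemma}

\begin{proof}
Fix a Riemannian metric and an index $j$. Suppose that for every $k$ some such arc $x_k$ spends time at least $\theta_j$ within distance $1/k$ of $Z$. The arcs are equi-Lipschitz, so a subsequence converges uniformly to an arc $x$. The limit solves~\eqref{eq:incl}, whose right-hand side is continuous, compact and convex. Hence $x(t)\notin Z$ for almost every $t$, and for such $t$ the point $x_k(t)$ is eventually farther than $1/k$ from $Z$. Dominated convergence gives a contradiction.

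So some distance $d_j>0$ works for $\Omega_j$. Let $N$ be the complement of the locally finite union of the closed sets $\{x\in\Omega_j:\operatorname{dist}(x,Z)\ge d_j\}$.
\end{proof}

\subsection{General position}

Fix an index $\alpha$ and laws $\kappa,u$. We write $[\kappa,u]$ for the segment joining $\kappa(x)$ and $u(x)$. For each $x$, consider the following polynomials in $v\in\RE^m$:
\begin{align*}
 \varphi_x(v)&=f^\alpha(x,v)\wedge f^\alpha(x,\kappa(x))\;,\\
 \varphi^\beta_x(v)&=f^\alpha(x,v)\wedge f^\beta(x,\kappa(x))\wedge f^\beta(x,v)\;,\qquad\beta\ne\alpha\;.
\end{align*}
Here $\wedge$ is the exterior product, which is nonzero exactly when its factors are independent. The tubes will be built away from the closed sets
\[
 C=\{x: 0\in f^\alpha(x,[\kappa,u])\ \text{ or }\ \varphi_x\equiv0\}\;,\qquad
 \Sigma^\beta=\{x:\varphi_x^\beta\equiv0\}\;.
\]
Call $(\kappa,u)$ \emph{regular for $\alpha$} if, for every $\beta\neq\alpha$ and with controls in $[\kappa,u]$, the set $C$ is transient for plant $\beta$ and $\Sigma^\beta\setminus C$ is transient for plant $\alpha$.

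We need regularity only for a dense class of laws. Fix countably many smooth functions $\rho\ge0$ with compact support, such that the sets $\{\rho>0\}$ form a base of $X$. Let $\DCal$ consist of the laws $\sum\rho_iv_i/\sum\rho_i$, where the sums are locally finite, the denominator is positive and $v_i\in\mathbb Q^m$. Every law can be approximated by one in $\DCal$ within any continuous positive tolerance. Moreover, there is a fixed countable set of smooth functions, namely the finite such quotients, with one of which any law in $\DCal$ agrees near any given point.

We say that the family is in \emph{general position} if the following holds for every $\alpha$.
\begin{itemize}
\item If $m=1$, every pair of laws is regular for $\alpha$.
\item If $m\ge2$, every pair $(\kappa,u)\in\DCal\times\DCal$ such that $f^\alpha(x,u(x))$ never vanishes is regular for $\alpha$.
\end{itemize}

\begin{lemma}\label{lem:generic}
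Under Assumption~\ref{as:rank}, almost every family is in general position.
\end{lemma}

\begin{proof}
We use Sard's theorem in the following form. Suppose that a smooth system of equations, in some unknowns and in $p$, has a surjective differential in $p$ at each solution. Then, for almost every $p$, the solutions are at most countable if there are no more unknowns than equations, and there are none if there are fewer.

For $x\ne0$, the map
\begin{equation}\label{eq:jet}
 p^\beta\mapsto\big(p^\beta(x),\,Dp^\beta(x)w\big)\in\RE^{2n}
\end{equation}
is onto whenever $w\notin\RE x$. In the nonlinear case the quadratic terms make it onto for every $w\neq0$.

Transience is a local property. By the countability property of $\DCal$, we may therefore fix $(\kappa,u)$ when $m\ge2$. Put $c(x,\mu)=\kappa(x)+\mu(u(x)-\kappa(x))$ if $m\ge2$, and $c(x,\mu)=\mu$ if $m=1$. Let $\alpha\neq\beta$. An \emph{$\alpha$-curve} is an absolutely continuous curve whose velocity is, at almost every time, of the form
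\[
 w=f^\alpha(x,c(x,\mu))\;,\qquad\mu\in\RE\;.
\]
By the level-set fact, the times at which a curve lies in a given countable set and has nonzero velocity form a null set.

\emph{Claim A. Let $g(x)\in\RE^n$ and $G(x)\in\RE^{n\times k}$ be smooth in $(x,p^\alpha)$ and independent of $p^\beta$, with $3\le 2k+1\le n$. For almost every $p$, all $\alpha$-curves spend zero time in $Z=\{x:\rank G=k,\ a^\beta-g\in\im G\}$.}

On $Z$ we have $a^\beta=g+G\sigma$, where $\sigma=(G^\top G)^{-1}G^\top(a^\beta-g)$ is smooth near $Z$. Hence, at almost every time spent in $Z$,
\begin{equation}\label{eq:tangent}
 a^\beta=g+G\sigma\;,\qquad Da^\beta\,w=Dg\,w+(DG\,w)\sigma+G\dot\sigma\;.
\end{equation}
Where $w\notin\RE x$, these are $2n$ equations in the $n+2k+1\le2n$ unknowns $(x,\sigma,\dot\sigma,\mu)$. Their differential in $p^\beta$ is onto by~\eqref{eq:jet}.

Where $w\in\RE x$, use instead the first equation of~\eqref{eq:tangent} together with $f^\alpha(x,c(x,\mu))=\nu x$. The former is onto in $p^\beta$. The latter does not involve $p^\beta$ and is onto in $p^\alpha$. These $2n$ equations have $n+k+2\le2n$ unknowns $(x,\sigma,\mu,\nu)$, and one fewer if $\nu=0$ is imposed.

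Thus, for almost every $p$, only countably many points $x$ occur, and never with $w=0$. This proves the claim.

\emph{Claim B. Let $\Pi(x)\in\RE^{n\times2}$ be smooth, of rank two and independent of $p$, with $\im B^\alpha\subset\im\Pi$. In the linear case let $\im\Pi$ be constant. For almost every $p$, all $\alpha$-curves have zero velocity at almost every time spent in $\{x:a^\alpha,a^\beta\in\im\Pi\}$.}

As before, the equations $a^\alpha=\Pi\sigma$ and $a^\beta=\Pi\sigma'$ hold together with their derivatives along $w$. This gives $4n$ equations in the $n+9\le4n$ unknowns $(x,\sigma,\sigma',\dot\sigma,\dot\sigma',\mu)$. Suppose that~\eqref{eq:jet} is onto. Variations of $p$ move the first $2n$ equations freely. Those vanishing at $x$ fix $w$ and the first $2n$ equations, and move the last $2n$ freely. So the differential is onto, and only countably many $x$ occur.

The only other possibility with $w\neq0$ is the linear case with $w\in\RE x$. Since $w\in\im\Pi$, the point $x$ then lies in the fixed plane $\im\Pi$. The first $2n$ equations now have $6\le2n$ unknowns, and again only countably many $x$ occur. This proves the claim.

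\emph{One input.} Here $C$ equals $E^\alpha:=\{x:a^\alpha\wedge b^\alpha=0\}$. Claim A with $g=0$ and $G=b^\beta$ shows that each $E^\beta$ is transient for all plants other than $\beta$. Next,
\[
 \varphi_x^\beta(v)=(v-\kappa)\,(a^\alpha+vb^\alpha)\wedge a^\beta\wedge b^\beta\;.
\]
So on $\Sigma^\beta\setminus(E^\alpha\cup E^\beta)$ the planes $\Span(a^\alpha,b^\alpha)$ and $\Span(a^\beta,b^\beta)$ coincide. If $n\ge5$, apply Claim A with $g=0$ and $G=[a^\alpha\ b^\alpha]$. If $n\le4$, apply Claim B with $\Pi=[b^\alpha\ b^\beta]$, and note that $w\neq0$ outside $E^\alpha$.

\emph{Several inputs.} Write $F^\alpha=f^\alpha(x,\kappa(x))$ and $F^\beta=f^\beta(x,\kappa(x))$. Since $m\ge2$, we have $\varphi_x\equiv0$ only if $F^\alpha=0$, so $C=\{x:0\in f^\alpha(x,[\kappa,u])\}$. On $C$ we have $\kappa\ne u$, because $f^\alpha(x,u(x))\ne0$. Apply Claim A with $\alpha$ and $\beta$ exchanged, $g=-B^\alpha\kappa$ and $G=B^\alpha(u-\kappa)$. It shows that $C$ is transient for $\beta$.

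Outside $C$ we have $F^\alpha\ne0$. The set where moreover $F^\beta\in\RE F^\alpha$ is transient for $\alpha$, by Claim A with $g=-B^\beta\kappa$ and $G=F^\alpha$. At any other point of $\Sigma^\beta\setminus C$ the vectors $F^\alpha,F^\beta$ are independent, and
\[
 (F^\alpha+B^\alpha\zeta)\wedge F^\beta\wedge B^\beta\zeta=0\qquad\text{for all }\zeta\in\RE^m\;.
\]
The part linear in $\zeta$ forces $m=2$ and $\im B^\beta=\Span(F^\alpha,F^\beta)$. The quadratic part then gives $B^\alpha\zeta\in\im B^\beta$ whenever $B^\beta\zeta\notin\RE F^\beta$, hence for all $\zeta$. Thus $\im B^\alpha=\im B^\beta$, and this plane contains $a^\alpha$ and $a^\beta$. Claim B with $\Pi=B^\alpha$ finishes the proof, since controls in $[\kappa,u]$ give plant $\alpha$ a nonzero velocity outside $C$.
\end{proof}

\subsection{Merging feedback laws}

The next proposition changes the law seen by one plant and leaves the others almost undisturbed.

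\begin{proposition}\label{prop:merge}
Let the family be in general position, and let $\kappa,u$ be laws with $f^\alpha(x,u(x))\ne0$ on $X$. Given $\theta_j>0$ and a continuous function $\omega>0$, there is a law $\kappa'$ with $|\kappa'|\le\max(|\kappa|,|u|)+\omega$ and
\[
 e_j^\alpha(\kappa',u)<\theta_j\;,\qquad e_j^\beta(\kappa',\kappa)<\theta_j\qquad\text{for all $j$ and all }\beta\ne\alpha\;.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: removing the exceptional sets.} By Lemma~\ref{lem:open} we may replace $(\kappa,u)$ by any pair $(\kappa_1,u_1)$ satisfying
\begin{equation}\label{eq:replace}
 e_j^\alpha(u_1,u)<\theta_j\;,\qquad e_j^\beta(\kappa_1,\kappa)<\theta_j\qquad\text{for all $j$ and }\beta\ne\alpha\;,
\end{equation}
provided that we then decrease the $\theta_j$. The replacements below are convex combinations of $\kappa$ and $u$, or arbitrarily small perturbations. We may therefore arrange that they raise $\max(|\kappa|,|u|)$ by at most $\omega/2$ in total.

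After a small perturbation into $\DCal\times\DCal$ if $m\ge2$, the pair is regular. Put $\kappa_1=\kappa+\chi(u-\kappa)$, where $\chi:X\to[0,1]$ is smooth, equals $1$ near $C$, and vanishes outside a neighborhood of $C$. The values of $\kappa_1$ lie in $[\kappa,u]$. By Lemma~\ref{lem:thin}, the neighborhood can be chosen so that $(\kappa_1,u)$ satisfies~\eqref{eq:replace}. This replacement shrinks the segments and makes $\kappa=u$ on $C$. Afterwards, therefore,
\begin{equation}\label{eq:nozero}
 0\notin f^\alpha(x,[\kappa,u])\qquad\text{for all }x\in X\;.
\end{equation}

If $m=1$, the new pair is regular, the set $C=E^\alpha$ is unchanged, and $\kappa=u$ on an open set $N_0\supset C$. If $m\ge2$, perturb again into $\DCal\times\DCal$, keeping~\eqref{eq:nozero}. The pair is then regular and $C$ is empty, and we put $N_0=\emptyset$.

In both cases $\Sigma=\bigcup_{\beta}\Sigma^\beta\setminus N_0$ is closed and transient for $\alpha$. Using Lemma~\ref{lem:thin} as before, replace $u$ by $u+\chi(\kappa-u)$, with a new cutoff $\chi$ equal to $1$ near $\Sigma$. This preserves~\eqref{eq:nozero} and does not change $\varphi_x$ or $\varphi_x^\beta$. Now none of these polynomials vanishes identically at any point of the closed support $S$ of $u-\kappa$.

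\emph{Step 2: cells.} Let $U(x)$ be the closed $\omega_1(x)$-neighborhood of $[\kappa,u]$. Here $\omega_1>0$ is continuous and so small that $\omega_1\le\omega/2$, that $\omega_1<\theta_j/4$ on $\Omega_j$, and that $0\notin f^\alpha(x,U(x))$.

For $z\in S$, choose $v$ with $|v-u(z)|<\omega_1(z)$ at which $\varphi_z$ and all the $\varphi_z^\beta$ are nonzero. The field $f^\alpha(\cdot,v)$ does not vanish at $z$. By the flow-box theorem there is a submersion $y$ from a neighborhood of $z$ to $\RE^{n-1}$ with
\begin{equation}\label{eq:integral}
 Dy(x)f^\alpha(x,v)=0\;.
\end{equation}
On a small enough neighborhood we have $|v-u|<\omega_1$ and the following properties.
\begin{enumerate}
\item[(i)] The first component of $g(x):=Dy(x)f^\alpha(x,\kappa(x))$ is at least $1$. Indeed, $g(z)\ne0$ because $\varphi_z(v)\neq0$, and we may change $y$ linearly.
\item[(ii)] For each $\beta\ne\alpha$ there is a row vector $q^\beta$ with $q^\beta Dy(x)f^\beta(x,v')\ge1$ for all $v'\in[\kappa(x),v]$. Indeed, $\varphi_z^\beta(v)\ne0$ means that the images of $f^\beta(z,\kappa(z))$ and $f^\beta(z,v)$ under $Dy(z)$ are independent.
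\item[(iii)] There are independent row vectors $\pi_1,\dots,\pi_n$, each positive on $f^\alpha(x,U(x))$. Indeed, $f^\alpha(z,U(z))$ is compact, convex and misses $0$, so the functionals positive on it form a nonempty open set.
\end{enumerate}
Surround $z$ by an open parallelepiped, with closure in this neighborhood, whose faces lie in level sets of the $\pi_k$. These boxes can be taken arbitrarily small, so a locally finite sequence $W_1,W_2,\dots$ of them covers $S$. Let $v_i$ and $y_i$ be the data attached to $W_i$, and put
\[
 O_i=W_i\setminus\bigcup_{k<i}\overline{W_k}\;,\qquad Z=\bigcup_i\partial W_i\;.
\]
The cells $O_i$ are open and disjoint, and they cover $S\setminus Z$.

The set $Z$ is closed. By (iii) it is transient for $\alpha$ with controls in $U$. Lemma~\ref{lem:thin} thus gives an open set $N\supset Z$ with the following property: for every law $\kappa'$ with values in $U$, the time spent in $N$ contributes at most $\theta_j/4$ to $e_j^\alpha(\kappa',u)$. The sets $H_i=O_i\setminus N$ are compact. Choose smooth functions $\chi_i:X\to[0,1]$ with compact support in $O_i$ and equal to $1$ near $H_i$.

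\emph{Step 3: tubes.} For $r_i\in(0,1/8]$, Lemma~\ref{lem:forest} in the Appendix provides a set $\TCal_i\subset\RE^{n-1}$ and a length $L_i$. Let $\psi_i:\RE^{n-1}\to[0,1]$ be smooth, equal to $1$ within distance $r_i$ of $\TCal_i$ and to $0$ beyond distance $2r_i$. With scales $\lambda_i>0$, define
\begin{equation}\label{eq:law}
 \kappa'(x)=\kappa(x)+\sum_i\chi_i(x)\,\psi_i\big(y_i(x)/\lambda_i\big)\,\big(v_i-\kappa(x)\big)\;.
\end{equation}
This is a law with values in $U$, so it has the required size.

We now work in one cell and drop the index $i$. The letter $c$ denotes constants that depend on the cell but not on $r$ or $\lambda$. Cut the time interval of an arc into at most $1/\tau$ windows of length at most $\tau$, where $1/\tau$ is an integer. Speeds in $O$ are bounded by $c$. So for small $\tau$, a trajectory that meets the support of $\chi$ during a window stays in $O$ throughout that window, and one that meets $H$ stays in $\{\chi=1\}$. In such a window put $Y(t)=y(x(t))/\lambda$.

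\emph{Step 4: the other plants cross the tubes.} Consider plant $\beta\ne\alpha$ under $\kappa'$, during a window in which it meets the support of $\chi$. By (ii), $q^\beta\dot Y\ge1/\lambda$. Hence $Y$ spends time at most $4r|q^\beta|\lambda$ in any one ball of radius $2r$. The balls of this radius centered on $\TCal$ are at least $1/2$ apart, and $|\dot Y|\le c/\lambda$. So $Y$ meets at most $1+2c\tau/\lambda$ of them. Summing over the windows, we get for $\lambda\le\tau$
\begin{equation}\label{eq:cross}
 \operatorname{meas}\{t:x(t)\in O,\ \kappa'(x(t))\ne\kappa(x(t))\}\le4r|q^\beta|(1+2c)\;.
\end{equation}

\emph{Step 5: plant $\alpha$ is caught by the tubes.} Consider plant $\alpha$ under $\kappa'$, during a window $[s,s']$ in which it meets $H$. Since $f^\alpha$ is affine in the control, \eqref{eq:integral} gives
\begin{equation}\label{eq:Y}
 \dot Y=\lambda^{-1}\big(1-\psi(Y)\big)\,g(x)\;.
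\end{equation}
Put $\sigma(t)=\lambda^{-1}\int_s^t(1-\psi(Y))$. As $g(x(t))$ varies by at most $c\tau$ in the window,
\[
 \big|Y(t)-Y(s)-\sigma(t)\,g(x(s))\big|\le c\tau\sigma(t)\;.
\]
Take $\tau$ so small that $c\tau L<r/2$. We claim that $\sigma(s')<L$.

Suppose not. By (i) and Lemma~\ref{lem:forest}, the segment $Y(s)+[0,L]\,g(x(s))$ passes within $r/2$ of $\TCal$. Since $\sigma$ takes all values in $[0,L]$, at some time $Y$ lies in an open ball of radius $r$ centered on $\TCal$. In that ball $\dot Y=0$ by~\eqref{eq:Y}. The set of times at which $Y$ takes this value is therefore both open and closed in the window. So $Y$ is constant and $\sigma\equiv0$, a contradiction.

Summing over the windows,
\begin{equation}\label{eq:caught}
 \int_{\{t:\,x(t)\in H\}}\big(1-\psi(Y)\big)\dt\le\frac{L\lambda}{\tau}\;.
\end{equation}

\emph{Step 6: choice of the parameters.} In each cell choose first $r$, which determines $L$, then $\tau$, and finally $\lambda\le\tau$. In this order both~\eqref{eq:cross} and~\eqref{eq:caught} can be made as small as we wish, independently of the other cells. Each cell meets finitely many $\Omega_j$, and each $\Omega_j$ meets finitely many cells. So only finitely many smallness conditions are imposed on each cell in what follows.

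Since $\kappa'=\kappa$ outside the cells, \eqref{eq:cross} gives $e_j^\beta(\kappa',\kappa)<\theta_j$. For plant $\alpha$, points outside $N\cup\bigcup_iH_i$ lie in no cell and not in $S$, so $\kappa'=\kappa=u$ there. The set $N$ contributes at most $\theta_j/4$. On $H_i$,
\[
 |\kappa'-u|\le\omega_1+(1-\psi_i)\,|v_i-\kappa|\;.
\]
The first term contributes at most $\theta_j/4$ in total, and by~\eqref{eq:caught} we can arrange the same for the second. Hence $e_j^\alpha(\kappa',u)<\theta_j$.
\end{proof}

\begin{theorem}\label{th:merge}
Let the family be in general position, as almost every family is under Assumption~\ref{as:rank}. For each $\alpha$, let $u^\alpha$ be a law with $f^\alpha(x,u^\alpha(x))\ne0$ on $X$. Given $\eta_j>0$ and a continuous function $\omega>0$, there is a single law $\kappa$ with $|\kappa|\le\max_\alpha|u^\alpha|+\omega$ and
\[
 e_j^\alpha(\kappa,u^\alpha)<\eta_j\qquad\text{for all }\alpha\in\ACal\text{ and all }j\;.
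\]
\end{theorem}

\begin{proof}
Number the plants and start with $\kappa=u^1$. Suppose that $\kappa$ satisfies the error bounds for all $\beta<\alpha$. By Lemma~\ref{lem:open} there are $\theta_j\in(0,\eta_j]$ such that these bounds persist for any $\kappa'$ with $e_j^\beta(\kappa',\kappa)<\theta_j$. Apply Proposition~\ref{prop:merge} with $u=u^\alpha$ and tolerance $\omega/|\ACal|$. The resulting law satisfies the error bounds for all $\beta\le\alpha$.
\end{proof}

\subsection{The linear-quadratic problem}

\begin{theorem}\label{th:LQ}
Let the constant matrices $B^\alpha$ satisfy Assumption~\ref{as:rank}. The following holds whenever the plants $(A^\alpha,B^\alpha)$ are controllable and in general position, and so for almost every $(A^\alpha)_{\alpha\in\ACal}$.

For all $Q>0$, $R>0$ and $\varepsilon>0$ there is a globally Lipschitz map $\kappa:\RE^n\to\RE^m$, smooth outside the origin and with $\kappa(2x)=2\kappa(x)$, which makes every plant globally exponentially stable and satisfies~\eqref{eq:goal}. There is also $h>0$ such that the sampled control~\eqref{eq:sampled} has both properties for every switching sequence of mesh at most $h$. In particular,
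\[
 \inf_\kappa\max_{\alpha\in\ACal}J^\alpha(\kappa,x_0)=\max_{\alpha\in\ACal}\frac12x_0^\top P^\alpha x_0\qquad\text{for all }x_0\in\RE^n\;.
\]
\end{theorem}

\begin{remark}
The controls are not large: the proof gives $|\kappa(x)|\le(1+\max_\alpha\|K^\alpha\|)|x|$. The price is paid in the Lipschitz constant of $\kappa$, and hence in $h$, because the tubes for each plant are built on a finer scale than those for the preceding one.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:LQ}]
The matrices $A^\alpha+B^\alpha K^\alpha$ are Hurwitz, hence invertible. Apply Theorem~\ref{th:merge} with the single set $\Omega_1=X$, the laws $K^\alpha x/|x|$, the function $\omega=1$ and a number $\eta>0$. Multiply the resulting law by $|x|$, call the product $\kappa$, and set $\kappa(0)=0$. Then $\kappa(2x)=2\kappa(x)$, so $D\kappa$ is bounded and $\kappa$ is globally Lipschitz.

Below, $c_1,c_2,c_3$ are positive and independent of $\eta$. We have $|\kappa(x)|\le c_1|x|$, and
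\[
 \int_0^1\frac{|\kappa(x)-K^\alpha x|}{|x|}\dt<\eta
\]
along every nonzero closed-loop trajectory of plant $\alpha$. Therefore, on any interval $I$ of length at most $1$ that starts at a state $\bar x$,
\begin{equation}\label{eq:block}
 \frac12\int_I(u-K^\alpha x)^\top R\,(u-K^\alpha x)\dt\le c_2\eta\,|\bar x|^2\;.
\end{equation}
If $I$ starts at a switching time, Gronwall's inequality shows that the sampled and unsampled states and controls issued from $\bar x$ differ on $I$ by at most $c_\kappa h|\bar x|$, with $c_\kappa$ independent of the switching sequence. After doubling $c_2$, \eqref{eq:block} thus also holds for the sampled control when $h\le1/2$ is small enough.

Cut $[0,\infty)$ into intervals with lengths in $[1/2,1]$, which in the sampled case start at switching times. Since $Q,R>0$, the cost $J_I$ incurred on each is at least $c_3|\bar x|^2$. Choose $\eta$ so that $c_2\eta/c_3\le\varepsilon/(1+\varepsilon)$. By~\eqref{eq:square} and~\eqref{eq:block}, $J_*^\alpha(x)$ decreases over $I$ by at least $J_I/(1+\varepsilon)$. Summing over the intervals gives~\eqref{eq:goal}. The decrease is at least a fixed fraction of $J_*^\alpha(\bar x)$, and $|x|/|\bar x|$ is uniformly bounded on $I$. This gives exponential stability.
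\end{proof}

\begin{remark}
The finite-horizon cost of~\cite{MCP}, for the same time-invariant plants and continuous weights, is treated likewise. Approximate the Riccati gains $K^\alpha(t)$ by step functions for which $A^\alpha+B^\alpha K^\alpha$ is invertible, and apply Theorem~\ref{th:merge} on each step. By the finite-horizon form of~\eqref{eq:square}, every plant then comes within $\varepsilon|x_0|^2$ of its own optimum. The law is memoryless but, like the optimal gains, depends on $t$.
\end{remark}

\subsection{Nonlinear plants}

\begin{theorem}\label{th:nonlinear}
Under Assumption~\ref{as:rank}, almost every family~\eqref{eq:sys} in the nonlinear case has the following properties.
\begin{enumerate}
\item[(a)] If each plant is globally asymptotically stabilized by some continuous static feedback vanishing at $0$, then one such feedback, smooth outside the origin, globally asymptotically stabilizes all of them.
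\item[(b)] Let $u^\alpha(x)$, $V^\alpha(x)$ and $\ell^\alpha(x,v)$ be continuous, zero at the origin and smooth for $x\ne0$, with $V^\alpha$ proper. Suppose that for $x\neq0$ we have $V^\alpha>0$, $\ell^\alpha>0$ and
\[
 DV^\alpha(x)f^\alpha(x,u^\alpha(x))+\ell^\alpha(x,u^\alpha(x))\le0\;.
\]
Then, for any $\varepsilon>0$, the common feedback $\kappa$ can be chosen so that
\[
 \int_0^\infty\ell^\alpha(x,\kappa(x))\dt\le(1+\varepsilon)V^\alpha(x(0))
\]
along every closed-loop trajectory of every plant $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the data in (b). Let $\Omega_j=\{2^{j-1}\le|x|\le2^{j+2}\}$ for $j\in\ZE$, and consider laws with $|\kappa|\le\max_\alpha|u^\alpha|+|x|$. They extend continuously by $\kappa(0)=0$. There are $\tau_j\in(0,1]$ and $c_j,c_j'>0$, the same for all these laws and all plants, with two properties. A trajectory that starts in the shell $2^j\le|x|<2^{j+1}$ stays in $\Omega_j$ for time $\tau_j$. On $\Omega_j$,
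\[
 \ell^\alpha(x,\kappa)\ge c_j\;,\qquad DV^\alpha f^\alpha(x,\kappa)+\ell^\alpha(x,\kappa)\le c_j'\,|\kappa-u^\alpha|\;.
\]
The hypothesis implies $f^\alpha(x,u^\alpha(x))\ne0$ for $x\ne0$. So we can apply Theorem~\ref{th:merge} with $\omega=|x|$ and $\eta_j=\varepsilon c_j\tau_j/((1+\varepsilon)c_j')$.

Along a trajectory of plant $\alpha$ with $x(0)\ne0$, put $s_0=0$ and $s_{l+1}=s_l+\tau_j$, where $j$ indexes the shell containing $x(s_l)$. Then
\[
 V^\alpha(x(s_l))-V^\alpha(x(s_{l+1}))\ge\frac1{1+\varepsilon}\int_{s_l}^{s_{l+1}}\ell^\alpha(x,\kappa)\dt\ge\frac{c_j\tau_j}{1+\varepsilon}\;.
\]
The points $x(s_l)$ thus stay in a sublevel set of $V^\alpha$ and visit each shell finitely often, so they tend to $0$. On $[s_l,s_{l+1}]$ we have $|x|\le4|x(s_l)|$. Hence the trajectory tends to the origin, in finite or infinite time, and until then
\[
 |x(t)|\le4\max\{|z|:V^\alpha(z)\le V^\alpha(x(0))\}\;.
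\]
This bound tends to zero with $x(0)$. Applied from times just after a supposed departure from the origin, it also shows that no solution leaves the origin. This proves global asymptotic stability. Summing over $l$ gives the cost bound.

For (a) we use Kurzweil's theorem~\cite{Kurzweil}: a continuous vector field with a globally asymptotically stable origin has a smooth, proper, positive definite Lyapunov function with negative derivative outside the origin. Let $V^\alpha$ be such a function for plant $\alpha$ under its own feedback $u^\alpha$. Smoothing $u^\alpha$ outside the origin, within a small enough continuous tolerance, preserves the strict inequality and continuity at $0$. Now apply the above with $\ell^\alpha(x,v)=-DV^\alpha(x)f^\alpha(x,u^\alpha(x))$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
For linear single-input plants, general position can be checked directly. Consider
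\begin{align*}
 A^1&=\Diag(1,2,3)\;,& A^2&=\Diag(3,1,2)\;,& A^3&=\Diag(2,3,1)\;,\\
 b^1&=(1,1,-2)^\top,& b^2&=(-2,1,1)^\top,& b^3&=(1,-2,1)^\top.
\end{align*}
Each plant is controllable. Since $b^1+b^2+b^3=0$, we have $\sum_\alpha\tr(A^\alpha+b^\alpha K)=18$ for every $K$. So no static feedback that is differentiable at the origin stabilizes all three.

The proof of Lemma~\ref{lem:generic} shows that $C=E^\alpha$ and $\Sigma^\beta\setminus C\subset E^\beta\cup\Lambda^{\alpha\beta}$, where
\[
 \Lambda^{\alpha\beta}=\{x:A^\alpha x,\,A^\beta x\in\Span(b^\alpha,b^\beta)\}\;.
\]
Here all these sets are lines. A line $\RE\xi$ is transient for plant $\alpha$ if $\det[\xi\ \ A^\alpha\xi\ \ b^\alpha]\ne0$, because then no velocity is tangent to it. For $\alpha=1$ this determinant is $\xi_2\xi_3-2\xi_1\xi_3-2\xi_1\xi_2$, and it takes the following values.
\begin{center}
\begin{tabular}{c|cccc}
 line & $E^2$ & $E^3$ & $\Lambda^{12}$ & $\Lambda^{13}$\\ \hline
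 $\xi^\top$ & $(-4,6,3)$ & $(3,-4,6)$ & $(1,7,-5)$ & $(-7,5,-1)$\\
 determinant & $90$ & $-36$ & $-39$ & $51$
\end{tabular}
\end{center}
The cases $\alpha=2,3$ follow by cyclic permutation of the coordinates. The family is therefore in general position. By Theorem~\ref{th:LQ}, one Lipschitz feedback stabilizes the three plants and is nearly optimal for each.
\end{example}

\begin{example}
Theorem~\ref{th:LQ} fails in the plane. Take $Q=2I$, $R=1/2$ and
\[
 A^1=\begin{bmatrix}3&5\\-1&0\end{bmatrix},\quad b^1=\begin{bmatrix}2\\1\end{bmatrix},\qquad
 A^2=\begin{bmatrix}3&-5\\1&0\end{bmatrix},\quad b^2=\begin{bmatrix}-2\\1\end{bmatrix}.
\]
Both plants are controllable, with $P^\alpha=I$ and $K^\alpha=-2b^{\alpha\top}$. At $x=\bar x=(1,0)^\top$,
\begin{align}
 \det\big[f^1(x,K^1x)\ \ f^2(x,K^2x)\big]&=-50<0\;,\label{eq:neg}\\
 \det\big[f^1(x,v)\ \ f^2(x,v)\big]&=6+4v^2>0\qquad\text{for all }v\in\RE\;.\label{eq:pos}
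\end{align}
Both signs persist for $x$ in a small disc around $\bar x$ and for all nearby pairs of plants. Fix any such pair.

Let $\xi^\alpha:[-s,s]\to\RE^2$ be the optimal trajectories with $\xi^\alpha(0)=\bar x$. For small $s$ they lie in the open disc, and by~\eqref{eq:neg} the map $(t,t')\mapsto\xi^1(t)-\xi^2(t')$ has a single zero in $[-s,s]^2$, with positive Jacobian. Its Brouwer degree is $1$.

Suppose that a locally Lipschitz $\kappa$ satisfies~\eqref{eq:goal}, and let $x^\alpha$ be its trajectories with $x^\alpha(-s)=\xi^\alpha(-s)$. By~\eqref{eq:square}, $\kappa(x^\alpha)-K^\alpha x^\alpha$ is $O(\sqrt\varepsilon)$ in $L^2$. So $x^\alpha-\xi^\alpha=O(\sqrt\varepsilon)$ uniformly, with a constant independent of $\kappa$. For small $\varepsilon$ the map $x^1(t)-x^2(t')$ then also has degree $1$. But at each of its zeros both plants receive the same control, so its Jacobian is negative by~\eqref{eq:pos}. This is a contradiction. Hence, for every pair in an open set of planar families, \eqref{eq:goal} cannot be met when $\varepsilon$ is small.
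\end{example}

\section{Conclusions}

For generic finite families with at least three states, and under Assumption~\ref{as:rank}, separately designed feedback laws can be merged into a single static one. Each plant is drawn by its own dynamics into the part of the state space where its own control is applied. For linear time-invariant plants this answers the state-feedback question of~\cite{MCP} when the switching times are dense enough: the min-max value tends to the largest of the individual Riccati costs. For nonlinear plants it reduces simultaneous stabilization to the stabilization of each plant.

The construction is qualitative. It remains to determine how the smallest Lipschitz constant and sampling rate grow with the number of plants and with $1/\varepsilon$, and what can be achieved with a prescribed coarse switching sequence. We have also not settled the case $n=m=2$, or that of parallel input vectors when $m=1$ and $n\in\{3,4\}$.

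\section*{Appendix}

The following is a weak form of the existence of uniformly discrete dense forests~\cite{SW}. We include a direct proof.

\begin{lemma}\label{lem:forest}
Let $d\ge2$ and $r>0$. There are a set $\TCal\subset\RE^d$, whose points are at mutual distance at least $1$, and a number $L$ with the following property: every segment along which the first coordinate increases by at least $L$ passes within $r/2$ of $\TCal$.
\end{lemma}

\begin{proof}
Choose $z_0,\dots,z_{M-1}$ independently and uniformly in the torus $\RE^{d-1}/\ZE^{d-1}$. For fixed $a,b$ in the torus, the probability that $\operatorname{dist}(a+kb,z_k)>r/4$ for all $k$ is $\gamma^M$, where $\gamma<1$ depends only on $r$ and $d$. The torus has an $r/(4M)$-net with $O(M^{d-1})$ points. For large $M$, some choice of the $z_k$ therefore avoids this event for all pairs $(a,b)$ of net points. By approximation, every pair $(a,b)$ then has an index $k<M$ with $\operatorname{dist}(a+kb,z_k)\le r/2$.

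Extend $(z_k)$ with period $M$, and put
\[
 \TCal=\{(k,z)\in\ZE\times\RE^{d-1}: z\equiv z_k \bmod\ZE^{d-1}\}\;,\qquad L=2M\;.
\]
Distinct points of $\TCal$ are at least $1$ apart. For some integer $l$ and some $a,b\in\RE^{d-1}$, a segment as in the statement contains the points $(lM+k,\,a+kb)$ for $k=0,\dots,M-1$. One of them is within $r/2$ of $\TCal$.
\end{proof}

\end{document}
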